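# Constrained Markov decision processes with total costs of both signs: mixed stationary-deterministic policies and the Lagrangian approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constrained Markov decision processes (MDPs) with a countable state space, a fixed initial distribution and expected total costs. The costs may be unbounded and of both signs, provided their negative parts have finite expected totals under every policy. We treat two frameworks. The first is that of transient MDPs with Borel action sets, without continuity assumptions. The second has compact action sets, continuous transition probabilities and lower semi-continuous costs, without transience assumptions.

In both, every policy is dominated, for all such costs at once, by a single mixture of stationary-deterministic policies. In the transient framework the mixture has exactly the same occupation measure, which randomized stationary policies cannot always achieve.

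For problems with $K$ constraints and a finite value, we deduce that mixtures of $K+1$ policies suffice. For these problems Lagrangian duality holds, with dual attainment and no Slater condition, when the multipliers are polynomials of degree at most $K$ in a parameter tending to infinity. This degree cannot be lowered. In the compact framework, a one-sided Lyapunov condition gives the ordinary minimax theorem for any number of constraints. This contains both cases of Altman's 1998 Lagrangian theorem.

## 1 Introduction

For an MDP with a countable state space and a single total cost, stationary-deterministic policies are nearly optimal under weak assumptions. With finite action sets, for instance, it is enough that the negative part of the cost have a finite expected total under every policy (Ornstein [18], van der Wal [21]). This requirement is called the general convergence condition.

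The theory of constrained MDPs has needed more. Altman [1, Theorem 5.1] proved that the constrained value is the sup-min of the Lagrangian over stationary-deterministic policies, and that a mixture of such policies is optimal. He assumed compact action sets, continuous data and finitely many constraints. In addition, the MDP had to be either transient with nonnegative costs, or equipped with a uniform Lyapunov function. In both cases the total costs are lower semi-continuous in the policy, and his proof rests on that property.

In this paper we work under the general convergence condition, where lower semi-continuity fails. We assume transience *or* compactness and continuity, but not both. Our results are as follows.

1. In a transient MDP, the occupation measure of every policy is that of a mixture of stationary-deterministic policies. In either framework, one mixture dominates a given policy for all admissible costs simultaneously (Theorem 5.1). Mixtures therefore suffice for any family of constraints.
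2. With $K$ constraints and a finite value, $K+1$ components suffice. The value is then the maximum of a Lagrangian dual whose multipliers are polynomials of degree at most $K$ (Theorem 6.1 (ii)). Ordinary multipliers can leave a gap, and degree $K$ can be necessary (Example 6.1).
3. In the compact framework, ordinary multipliers leave no gap if the negative parts of the costs have Lyapunov functions. A feasible problem then has an optimal mixture (Theorem 6.1 (iii)). This covers both of Altman's cases, without transience and with arbitrarily many constraints.

The main work is in the first result. The usual route replaces a policy by the stationary policy obtained from its occupation measure. Feinberg and Sonin [12] showed that this can decrease the occupation measure, and Example 5.1 exhibits such a loss in a transient MDP. The loss is harmless for nonnegative costs, but not for costs of both signs. We instead restrict the actions on larger and larger finite sets of states. At each stage, almost all of the negative cost is guaranteed by the restrictions already made, so none of it is lost in the limit.

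Section 2 describes the model. Section 3 proves a lemma on finite non-constrained MDPs, which Section 4 uses to decompose occupation measures. Section 5 treats the achievable costs, Section 6 the Lagrangian, and Section 7 the related Linear Programs. We close this introduction with a review of earlier work.

Feinberg and Rothblum [11] obtained optimal mixtures of $K+1$ stationary-deterministic policies for absorbing MDPs, under compactness, continuity and convergence conditions. Piunovskiy and Zhang [19] did so for semi-continuous models with nonnegative costs, assuming that every policy with infinite expected lifetime has some infinite cost. Dufour and Prieto-Rumeau [8] reproduced finitely many bounded criteria by finite mixtures in uniformly absorbing MDPs, without continuity assumptions. These are the closest results that we know. They allow uncountable state spaces, which we do not treat. For countable state spaces, we need none of their conditions on the lifetime for the sufficiency of mixtures.

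Without absorption, finite mixtures appear in López-Caro, Jonsson and Calvo-Fullana [15] and in Main and Randour [16]. Their components are respectively Markov and history-dependent, rather than stationary. Randomized stationary policies were shown to suffice for nonnegative costs by Dufour, Horiguchi and Piunovskiy [6], and for costs of both signs in [5, 7]. The latter two papers need a finiteness condition on a program built from the balance equations. That program can be unbounded in our setting (Section 7).

Several of our tools are borrowed. Fixing a policy on successive finite sets, and charging the loss to the reward collected there, is Ornstein's idea [18]; see also [14, 21]. Embedded models are used by Feinberg [10], and splitting at one state in [2, 11]. Faces generated by occupation measures are studied in [8]. Costless actions on the set of infinite occupation appear in [6], and merging recurrent classes is standard in verification [4]. The polynomial multipliers are a form of facial reduction [3] and lexicographic duality [17]. The compactness argument for Theorem 6.1 (iii) follows [1].

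## 2 The model

The state space $\mathbf X$ is countable, and $\mathbf X_1\subset\mathbf X_2\subset\cdots$ are finite sets with union $\mathbf X$. Each action set $\mathsf A(x)$ is a nonempty standard Borel space, and $\mathcal K=\{(x,a):a\in\mathsf A(x)\}$. The transition probabilities $\mathcal P_{xay}$ are Borel in $a$ and satisfy $\sum_y\mathcal P_{xay}\le1$. With the remaining probability the process is killed, after which all functions of the state and action are taken to be zero. The model of [1], where costs are counted until a set $\mathcal M$ is hit, is obtained by setting $\mathcal P_{xay}=0$ for $y\in\mathcal M$. The initial distribution $\beta$ is fixed throughout.

Let $U$ be the set of all randomized history-dependent policies, and let $U_D=\prod_x\mathsf A(x)$ be the set of stationary-deterministic ones. Let $\mathcal U$ be the set of probability measures on $U_D$. Under $\gamma\in\mathcal U$, a policy is drawn from $\gamma$ once and then followed.

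We use the following standard fact (see [9]). Suppose a process $(X_t,A_t)_{t\ge1}$ has $A_t\in\mathsf A(X_t)$, and the conditional law of $X_{t+1}$ given $(X_s,A_s)_{s\le t}$ is $\mathcal P_{X_tA_t\cdot}$. Then its law is generated by a policy, namely by the conditional laws of the actions. Hence we may mix policies and switch between them at stopping times. We may also regard the continuation from a stopping time, conditioned on an event determined by the states and actions up to that time, as a policy. In particular, we view $\mathcal U$ as a subset of $U$.

The occupation measure of $u$ is $f(u;\Gamma)=\sum_t\mathbb P^u((X_t,A_t)\in\Gamma)$, $\Gamma\subset\mathcal K$. We write $\langle f(u),c\rangle$ for the integral of $c$. The expected number of visits to $y$ is

$$N(u;y)=\beta(y)+\langle f(u),\mathcal P_{\cdot\cdot y}\rangle.\tag{1}$$

A policy $u$ is *transient* if $N(u;y)<\infty$ for all $y$.

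**Definition 2.1** *(The two frameworks)*

**(T)** Every policy is transient.

**(C)** Each $\mathsf A(x)$ is compact metric, and $a\mapsto\mathcal P_{xay}$ is continuous for all $x,y$.

Let $\mathcal W$ be the set of Borel functions $w:\mathcal K\to[0,\infty)$ with $\langle f(u),w\rangle<\infty$ for every $u\in U$. For such $w$ we have $\sup_u\langle f(u),w\rangle<\infty$. Otherwise we could mix policies whose integrals exceed $2^n$ with weights $2^{-n}$.

**Definition 2.2** *(Admissible costs)* A Borel function $c:\mathcal K\to\mathbb R$ is *admissible* if $c^-=\max(-c,0)$ belongs to $\mathcal W$. When we work under (C), we also require $c(x,\cdot)$ to be lower semi-continuous (l.s.c.) for every $x$.

For an admissible $c$, the total cost $\langle f(u),c\rangle\in(-\infty,\infty]$ is well defined and bounded below over $U$.

Let $I$ be any index set. Let $c$ and $d^k$, $k\in I$, be admissible, and let $V_k\in\mathbb R$. Put $C(u)=\langle f(u),c\rangle$ and $D^k(u)=\langle f(u),d^k\rangle$. The constrained problem is

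$$\textbf{COP}:\qquad\text{minimize }C(u)\text{ over }u\in U,\text{ subject to }D^k(u)\le V_k,\ k\in I.$$

Its value is denoted by $C^*$, with $C^*=\infty$ if no policy is feasible.

**Definition 2.3** *(One-sided Lyapunov function)* Assume (C). A function $\mu:\mathbf X\to[0,\infty)$ with $\langle\beta,\mu\rangle<\infty$ is a *one-sided Lyapunov function* for a cost $c$ if:

- (L1) $c^-(x,a)+\sum_y\mathcal P_{xay}\mu(y)\le\mu(x)$ on $\mathcal K$;
- (L2) $a\mapsto\sum_y\mathcal P_{xay}\mu(y)$ is continuous for every $x$;
- (L3) $\mathbb E^\varphi\mu(X_t)\to0$ for every $\varphi\in U_D$.

For a nonnegative cost one may take $\mu=0$. A uniform Lyapunov function in the sense of [1, Definition 2.3], with $\langle\beta,\mu\rangle<\infty$, also qualifies. It satisfies (L2), and it satisfies (L1) even with $1+|c|$ in place of $c^-$. It satisfies (L3) from each initial state, hence from $\beta$ by dominated convergence.

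## 3 Non-constrained control: a finite model

Consider a finite set of states $F$ and a finite set of actions $E$. Action $e$ is available at the single state $x(e)$. It has a substochastic transition vector $q_e=(q_{ey})_{y\in F}$ and a reward $r_e\ge0$. The initial vector is $b\ge0$. We are also given smaller data $0\le\underline q\le q$ and $0\le\underline b\le b$. For $h\in\mathbb R^F$ put

$$(\nabla h)_e=h(x(e))-q_e\cdot h,\qquad(\underline\nabla h)_e=h(x(e))-\underline q_e\cdot h.$$

Note that $\underline\nabla h\ge\nabla h$ if $h\ge0$. The nonnegative solutions of the balance equations form the set

$$Q=\{z\in\mathbb R_+^E:\ z\cdot\nabla h=b\cdot h\ \text{ for all }h\in\mathbb R^F\}.$$

A *selector* $\pi$ chooses one action at each state. A subscript $\pi$ denotes restriction to the chosen actions. We call $\pi$ *proper* if $q_\pi^t\to0$. In that case $Q$ has a unique element $z^\pi$ supported on $\pi$.

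**Lemma 3.1** *(Selection in a finite model)* Assume that a proper selector exists. Let $\Lambda$ be an affine function on $\mathbb R^E$, and assume that $\Lambda(z)$ and $r\cdot z$ are bounded above on $Q$. Let $z^0\in Q$ and $0\le\underline z\le z^0$ satisfy

$$\underline z\cdot\underline\nabla h\le\underline b\cdot h\quad\text{for all }h\ge0.\tag{2}$$

Fix $\eta>0$ and put $\Theta=\Lambda(z^0)+\eta\,r\cdot\underline z$. Then some proper selector $\pi$ satisfies

$$\Lambda(z^\pi)+\eta\,r\cdot z^\pi\ge\Theta,\qquad\eta\sum_{t\ge0}\underline b\,\underline q_\pi^t\,r_\pi\ge\Theta-\sup_Q\Lambda.\tag{3}$$

**Proof:** Let $l$ be the linear part of $\Lambda$. Suppose that an improper selector $\pi'$ is obtained from a proper one by switching to action $e$ at $x(e)$. The stationary distribution of a recurrent class of $\pi'$ gives a vector $\zeta\ge0$, supported on $\pi'$, with $\zeta\cdot\nabla h=0$ for all $h$. This class contains $x(e)$, because the original selector was proper. Also $z^0+t\zeta\in Q$ for all $t\ge0$. Hence

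$$\zeta_e>0,\qquad l\cdot\zeta\le0,\qquad r\cdot\zeta=0.\tag{4}$$

For each proper $\pi$, solve $(\nabla h)_\pi=l_\pi$. Let $\pi_0$ be a proper selector whose solution $h_0$ has the largest sum of coordinates. Put $\delta=\nabla h_0-l$, so that $\delta_{\pi_0}=0$.

We claim that $\delta\ge0$. If $\delta_e<0$, switch $\pi_0$ to $e$ and call the result $\pi'$. If $\pi'$ is proper, its solution exceeds $h_0$ by the nonzero nonnegative vector $\sum_tq_{\pi'}^t(-\delta_{\pi'})$, contradicting maximality. If $\pi'$ is improper, then $l\cdot\zeta=-\delta_e\zeta_e>0$, contradicting (4). This proves the claim. It follows that

$$\Lambda(z)=\Lambda^*-\delta\cdot z\quad(z\in Q),\qquad\text{where }\Lambda^*=\Lambda(z^{\pi_0})=\sup_Q\Lambda.$$

Next, for each proper $\pi$, solve $(\underline\nabla h)_\pi=(\eta r-\delta)_\pi$. The solution for $\pi_0$ is nonnegative. Among the proper selectors with a nonnegative solution, choose $\pi$ whose solution $h$ has the largest sum of coordinates. Put $\delta'=\underline\nabla h-\eta r+\delta$.

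We claim that $\delta'\ge0$. If $\delta'_e<0$, switch $\pi$ to $e$. A proper result would have a larger solution, as above. An improper result would give, by (4),

$$0>\zeta\cdot\delta'=\zeta\cdot\underline\nabla h+\zeta\cdot\delta\ge\zeta\cdot\nabla h=0.$$

Both are impossible, so the claim holds. By (2),

$$\underline b\cdot h\ge\underline z\cdot(\eta r-\delta)\ge\eta\,r\cdot\underline z-\delta\cdot z^0=\Theta-\Lambda^*.$$

Since $h\le\eta\sum_t\underline q_\pi^tr_\pi$, the second inequality in (3) follows. For the first,

$$\Lambda(z^\pi)+\eta\,r\cdot z^\pi=\Lambda^*+z^\pi\cdot\underline\nabla h\ge\Lambda^*+b\cdot h\ge\Theta.\qquad\blacksquare$$

## 4 Decomposition of occupation measures

Neither (T) nor (C) is assumed in this section. For later use, we allow some action sets to contain a distinguished *stop* action $\partial$, which kills the process. The pairs $(x,\partial)$ are left out of $\mathcal K$, so occupation measures ignore them. Formula (1) remains valid.

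A policy $v$ is *regular* if $N(v;x)<\infty$ at every state where $\partial$ is unavailable. When there are no stop actions, this means that $v$ is transient.

Fix $w\in\mathcal W$. Put $R(v)=\langle f(v),w\rangle$ and $W=\sup_vR(v)$. For measures on $\mathcal K$, write

$$\rho'\sqsubseteq\rho\quad\text{if}\quad\rho'\le\rho\ \text{ and }\ \langle\rho',w\rangle=\langle\rho,w\rangle.$$

This relation is transitive and is preserved by countable mixtures.

**Theorem 4.1** *(Decomposition)* For every regular policy $u$ there exists $\gamma\in\mathcal U$, concentrated on transient policies, such that $f(\gamma)\sqsubseteq f(u)$.

The proof needs two lemmas.

**Lemma 4.1** *(Making the visits finite)* Let $v$ be regular, $F\subset\mathbf X$ finite, $n\ge1$ and $0<\theta<1$. There are policies $v',v''$ such that:

- $(1-\theta)f(v')+\theta f(v'')\sqsubseteq f(v)$;
- $N(v';x)<\infty$ for all $x\in F$;
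- $(X_t,A_t)_{t\le n}$ has the same law under $v'$ and $v$.

**Proof:** The first property and (1) imply that $N(v';\cdot)$ is finite wherever $N(v;\cdot)$ is. We may therefore treat the states of $F$ one at a time, with a smaller $\theta$. So let $F=\{x\}$ with $N(v;x)=\infty$. Then $\partial$ is available at $x$.

Let $T_1<T_2<\cdots$ be the times of the visits to $x$ after time $n$. Put $m_j=\mathbb P^v(T_j<\infty)$, which is positive for every $j$. Let $\alpha_j$ be the continuation of $v$ from $T_j$, given $T_j<\infty$. It returns to $x$ with probability $m_{j+1}/m_j$. Let $\rho_j$ be its occupation measure before that return, and let $\rho_0$ be the occupation measure of $v$ before $T_1$. Then

$$f(v)=\rho_0+\sum_{j\ge1}m_j\rho_j.$$

Let $v_j$ follow $v$ until $T_1$, and from then on restart $\alpha_j$ at each visit to $x$. Let $v_\infty$ follow $v$ until $T_1$ and then stop. If $m_{j+1}=m_j$, then $R(v_j)<\infty$ forces $\langle\rho_j,w\rangle=0$. Otherwise $N(v_j;x)<\infty$ and

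$$f(v_j)=\rho_0+\frac{m_1m_j}{m_j-m_{j+1}}\,\rho_j.$$

Give $v_j$ the weight $(m_j-m_{j+1})/m_1$, and give $v_\infty$ the remaining weight. This mixture has occupation measure

$$\rho_0+\sum_{j:\,m_j>m_{j+1}}m_j\rho_j\ \sqsubseteq\ f(v).$$

Take finitely many components of positive weight, with total weight at least $1-\theta$, and let $v'$ be their normalized mixture. Removing weight $1-\theta$ of $v'$ from the whole mixture and normalizing what remains gives $v''$. ∎

A *restriction* is a family $B=(B(x))$ of nonempty Borel sets $B(x)\subset\mathsf A(x)$. Its *guaranteed reward* is

$$s(B)=\inf\{R(\varphi):\ \varphi\in U_D,\ \varphi(x)\in B(x)\text{ for all }x\}.$$

Fix a finite set $G\subset\mathbf X$ and a finite Borel partition of $\mathsf A(x)$ for each $x\in G$. We call $(v,B)$ a *piece* if:

- $v$ is a regular policy of the MDP with action sets $B(x)$;
- for each $x\in G$, we have $N(v;x)<\infty$, and $B(x)$ lies in one member of the partition.

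**Lemma 4.2** *(Guaranteeing the reward)* Let $u$ be regular and $0<\varepsilon<1$. There are countably many pieces $(v_i,B_i)$ and weights $p_i>0$, summing to one, such that

$$\sum_ip_if(v_i)\sqsubseteq f(u),\qquad s(B_i)>R(v_i)-\varepsilon\quad\text{for all }i.$$

**Proof:** *Step 1: a reduction.* For a policy $v$, put

$$\Delta(v)=\min\Big(1,\ \inf\{(R(v)-s(B))^+:\ (v,B)\text{ is a piece}\}\Big),$$

where $\inf\emptyset=\infty$. It suffices to find, for every regular $u$, a finite mixture of regular policies with

$$\sum_ip_if(v_i)\sqsubseteq f(u),\qquad\sum_ip_i\Delta(v_i)<\varepsilon/2.\tag{5}$$

Indeed, the components with $\Delta(v_i)\ge\varepsilon$ then have total weight below $1/2$. Apply (5) to each of them, and repeat. After $j$ rounds the remaining weight is at most $2^{-j}$, and it carries reward at most $2^{-j}W$. The components with $\Delta<\varepsilon$ from all the rounds give the required mixture.

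*Step 2: an affine functional.* Let $\mathcal I$ be the set of nonnegative Borel functions on $\mathcal K$ that are $f(u)$-integrable. It contains $w$. If a measure $\rho$ integrates all of them, let $[\rho]\in\mathbb R^{\mathcal I}$ be the vector of integrals. Let $U'$ be the set of policies for which $[v]:=[f(v)]$ is defined. These policies are regular, by (1). Define the convex sets

$$\mathcal N=\{\zeta\in\mathbb R^{\mathcal I}:\zeta\ge0,\ \zeta(w)=0\},\qquad\mathcal L=\{[v]:v\in U'\}+\mathcal N.$$

For $\xi\in\mathcal L$ put

$$g(\xi)=\inf\Big\{\sum_ip_i\Delta(v_i):\ \xi-\sum_ip_i[v_i]\in\mathcal N\Big\},$$

where the infimum is over finite mixtures from $U'$. Then $g$ is convex, $0\le g\le1$, and $g([v])\le\Delta(v)$.

The relation $[u]-[\rho]\in\mathcal N$ implies $\rho\sqsubseteq f(u)$, as one sees by testing it on sets of finite $f(u)$-measure. So (5) will follow from $g([u])=0$.

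Let $\Phi$ be the face of $\mathcal L$ generated by $[u]$:

$$\Phi=\{\xi\in\mathcal L:\ [u]+t([u]-\xi)\in\mathcal L\text{ for some }t>0\}.$$

This set is convex. If a strict convex combination of two points of $\mathcal L$ lies in $\Phi$, then both points do. The cone generated by $\Phi-[u]$ is a linear space, on which the directional derivative of $g$ at $[u]$ is finite and sublinear. The algebraic Hahn–Banach theorem, followed by a linear extension, gives an affine function $\ell$ on $\mathbb R^{\mathcal I}$ with

$$\ell\le g\ \text{ on }\Phi,\qquad\ell([u])=g([u]).\tag{6}$$

No continuity of $\ell$ will be used. We do need the following monotonicity:

$$\xi\in\mathcal L,\ \ \zeta\in\mathcal N,\ \ \xi+\zeta\in\Phi\quad\Longrightarrow\quad\xi\in\Phi\ \text{ and }\ \ell(\xi)\ge\ell(\xi+\zeta).\tag{7}$$

To prove it, note that for $t>1$ the point $\xi+\zeta$ is a strict convex combination of $\xi$ and $\xi+t\zeta$. Both therefore lie in $\Phi$. Hence $\ell(\xi+t\zeta)\le1$ for all $t>1$, which gives (7).

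*Step 3: a nearly optimal policy.* The function

$$m(\eta)=\sup_{\xi\in\Phi}\big(\ell(\xi)+\eta\,\xi(w)\big)$$

is finite, nondecreasing and convex on $\mathbb R$, and $m(0)\ge g([u])$. Fix $\eta>0$. By (7), there is $v\in U'$ with $[v]\in\Phi$ and $\ell([v])+\eta R(v)>m(\eta)-\eta^2$.

For an integer $n$, round the data down:

$$\underline{\mathcal P}_{xay}=2^{-n}\lfloor2^n\mathcal P_{xay}\rfloor\,1\{x,y\in\mathbf X_n\},\qquad\underline w(x,a)=\min\big(n,2^{-n}\lfloor2^nw(x,a)\rfloor\big)\,1\{x\in\mathbf X_n\}.$$

Put

$$L_t=\prod_{s<t}\frac{\underline{\mathcal P}_{X_sA_sX_{s+1}}}{\mathcal P_{X_sA_sX_{s+1}}},\qquad\underline R(v)=\mathbb E^v\sum_{t\le n}L_t\,\underline w(X_t,A_t).$$

By monotone convergence, $\underline R(v)\uparrow R(v)$ as $n\to\infty$. Choose $n$ such that $G\subset\mathbf X_n$, $\beta(\mathbf X_n)>0$ and

$$\Theta:=\ell([v])+\eta\underline R(v)>m(\eta)-\eta^2.\tag{8}$$

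We may also assume that $N(v;\cdot)$ is finite on $\mathbf X_n$. To see this, apply Lemma 4.1 with $F=\mathbf X_n$. By (7) and the face property, $[v']$ and $[v'']$ lie in $\Phi$, and $(1-\theta)\ell([v'])+\theta\ge\ell([v])$. Moreover $\underline R(v')=\underline R(v)$. Thus $v'$ satisfies (8) for small $\theta$, and we replace $v$ by it.

*Step 4: an embedded finite model.* For each $x\in\mathbf X_n$, divide $\mathsf A(x)$ into finitely many nonempty Borel cells on which $\underline w(x,\cdot)$ and all the $\underline{\mathcal P}_{x\cdot y}$ are constant. These functions are zero at $\partial$. For $x\in G$, let the cells refine the given partition.

Let $F$ consist of the states in $\mathbf X_n$ that $v$ visits with positive probability. For a state-cell pair $e$, let $z^0_e$ be the expected number of times that $v$ uses it. Put $E=\{e:z^0_e>0\}$.

For $e\in E$, let $\alpha_e$ be the continuation of $v$ from time $t$ given $(X_t,A_t)\in e$, mixed over $t$ with weights $\mathbb P^v((X_t,A_t)\in e)/z^0_e$. Let $\rho_e$ be its occupation measure before the next visit to $F$. Let $q_{ey}$ be the probability that this visit occurs and is at $y$.

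Similarly, let $\rho_0$ be the occupation measure of $v$ before its first visit to $F$, and let $b_y$ be the probability that this visit occurs and is at $y$. These data define $Q$ as in Section 3. Put $Tz=\rho_0+\sum_ez_e\rho_e$. Cutting the trajectory at its visits to $F$ gives

$$z^0\in Q,\qquad Tz^0=f(v).$$

For $z\ge0$, the measure $Tz$ is at most a constant times $f(v)$, so $[Tz]$ is defined.

We claim that $Tz$ is the occupation measure of a policy whenever $z\in Q$ is strictly positive. Let $\sigma$ choose the actions at each state of $F$ with probabilities proportional to $z$, and let $q_\sigma$ be its transition matrix. The state marginal $\bar z$ satisfies $\bar z=b+\bar zq_\sigma$, so $\sum_tbq_\sigma^t\le\bar z<\infty$. Every state of $F$ is reachable from $b$ under $\sigma$, because $v$ reaches it and $\sigma$ uses every action in $E$. Hence all states of this finite chain are transient, and $\bar z=\sum_tbq_\sigma^t$. Now follow $v$ until $F$ is reached. At each visit to $F$, draw $e$ according to $\sigma$ and follow $\alpha_e$ until the next visit. This policy has occupation measure $Tz$, proving the claim.

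Taking $z=z^0$ shows that every state of the finite model has a path to an action with $\sum_yq_{ey}<1$. Choosing first actions of shortest such paths gives a proper selector. For any proper $\pi$, the same construction gives a policy $v^\pi$ with $f(v^\pi)=Tz^\pi$.

Let $z\in Q$ be strictly positive, or equal to some $z^\pi$. For small $t>0$, the vector $z^0+t(z^0-z)$ is a strictly positive element of $Q$. Since $[Tz^0]\in\Phi$, the face property gives $[Tz]\in\Phi$.

Define $\Lambda(z)=\ell([\rho_0]+\sum_ez_e[\rho_e])$. Let $r_e$ and $\underline q_{ey}$ be the values of $\underline w$ and $\underline{\mathcal P}_{\cdot\cdot y}$ on $e$, and let $\underline b=\beta|_F$. Then $\underline q\le q$, $\underline b\le b$ and $r_e\le\langle\rho_e,w\rangle$. The strictly positive vectors are dense in $Q$, so

$$\Lambda(z)\le m(0),\qquad r\cdot z\le W\qquad(z\in Q).$$

Finally, put $\underline z_e=\mathbb E^v\sum_{t\le n}L_t1\{(X_t,A_t)\in e\}$. Then $\underline z\le z^0$ and $r\cdot\underline z=\underline R(v)$. Conditioning on the preceding step gives

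$$\sum_{e:\,x(e)=y}\underline z_e\le\beta(y)+\sum_e\underline z_e\,\underline q_{ey},\qquad y\in F,$$

which is (2). So Lemma 3.1 applies, with $\Theta$ as in (8).

*Step 5: conclusion.* Let $\pi$ be the selector given by Lemma 3.1. Let $B(x)$ be the cell chosen by $\pi$ for $x\in F$, any cell for $x\in\mathbf X_n\setminus F$, and $\mathsf A(x)$ elsewhere. By (1), $v^\pi$ does not visit $\mathbf X_n\setminus F$, and $N(v^\pi;\cdot)$ is finite wherever $N(v;\cdot)$ is. Hence $(v^\pi,B)$ is a piece.

A stationary-deterministic policy allowed by $B$ has, on $F$, transition probabilities at least $\underline q_\pi$ and rewards at least $r_\pi$. Thus $s(B)\ge\sum_t\underline b\,\underline q_\pi^tr_\pi$, and (3) yields

$$\ell([v^\pi])+\eta R(v^\pi)\ge\Theta,\qquad\eta\,s(B)\ge\Theta-m(0).\tag{9}$$

Since $[v^\pi]\in\Phi$, we also have $\ell([v^\pi])+2\eta R(v^\pi)\le m(2\eta)$. Therefore $\eta R(v^\pi)\le m(2\eta)-\Theta$. Together with (8) and (9), this gives

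$$\Delta(v^\pi)\le\frac{m(2\eta)-2m(\eta)+m(0)}{\eta}+2\eta.$$

On the other hand, (6), (8) and (9) give

$$\Delta(v^\pi)\ge\ell([v^\pi])\ge\Theta-\eta W\ge g([u])-\eta^2-\eta W.$$

The upper bound tends to zero as $\eta\downarrow0$, because $m$ has a finite right derivative at zero. Hence $g([u])=0$. ∎

**Proof of Theorem 4.1:** For each $x$, choose a sequence of Borel subsets of $\mathsf A(x)$ that separates points. Include all the sets $\{a:\mathcal P_{xay}>t\}$ with $y\in\mathbf X$ and $t$ rational. Start the sequence with $\{\partial\}$ if $\partial$ is available. The indicators of these sets identify $\mathsf A(x)$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Indeed, an injective Borel map between standard Borel spaces is an isomorphism onto a Borel set [13, Corollary 15.2]. Under this identification, every $\mathcal P_{x\cdot y}$ is uniformly continuous on $\mathsf A(x)$.

We construct a random sequence $(u_n,B_n)$, starting from $(u,\mathsf A)$. Given $(u_{n-1},B_{n-1})$, apply Lemma 4.2 to $u_{n-1}$ in the MDP with action sets $B_{n-1}(x)$. Use $G=\mathbf X_n$, the partitions by the first $n$ coordinates, and $\varepsilon=2^{-n}$. Let $(u_n,B_n)$ be the $i$th piece with probability $p_i$.

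Let $\mathcal G_n$ be generated by the first $n$ draws. It has countably many atoms. We have $B_n(x)\subset B_{n-1}(x)$ and

$$\mathbb E[f(u_n)\mid\mathcal G_{n-1}]\sqsubseteq f(u_{n-1}),\qquad s(B_n)\ge R(u_n)-2^{-n}.\tag{10}$$

Fix $x\in\mathbf X_n$. By (1) and (10), the sequence $(N(u_j;x))_{j\ge n}$ is a nonnegative integrable supermartingale on each atom of $\mathcal G_n$. So it converges almost surely to a finite limit $M(x)$. The cylinders containing $B_j(x)$ shrink to a point $a(x)\in\{0,1\}^{\mathbb N}$.

On an atom where $B_n(x)=\{\partial\}$, we have $a(x)=\partial$. On any other atom, $\partial\notin B_n(x)$. There, for every clopen set $\Gamma$ and all large $j$,

$$f(u_j;\{x\}\times\Gamma)=N(u_j;x)\,1\{a(x)\in\Gamma\}.$$

On such an atom, Fatou's lemma gives

$$\mathbb E\big[M(x)1\{a(x)\in\Gamma\}\mid\mathcal G_n\big]\le f(u_n;\{x\}\times\Gamma).\tag{11}$$

Both sides are finite measures in $\Gamma$, so (11) extends to all Borel sets by the monotone class theorem. Take $\Gamma$ to be the complement of $B_n(x)$. It follows that, almost surely, $M(x)>0$ implies $a(x)\in B_n(x)$ for all $n$.

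Define $\varphi(x)=a(x)$ when $M(x)>0$, and let $\varphi(x)$ be a fixed action otherwise. Let $\gamma$ be the law of $\varphi$. By uniform continuity,

$$\int\mathcal P_{xay}\,f(u_j;\{x\}\times da)\longrightarrow M(x)\,\mathcal P_{x\varphi(x)y}.$$

Applying Fatou's lemma in (1), we obtain $M(y)\ge\beta(y)+\sum_xM(x)\mathcal P_{x\varphi(x)y}$. Iteration gives $N(\varphi;\cdot)\le M$. Thus $\varphi$ is almost surely transient, and (10) and (11) give $f(\gamma)\le f(u)$.

Moreover, $\varphi$ visits only states with $M>0$, and there its actions are allowed by every $B_n$. Its actions at other states do not affect $R(\varphi)$, so $R(\varphi)\ge s(B_n)$. By (10), $R(\gamma)\ge R(u)-2^{-n}$ for every $n$. Hence $f(\gamma)\sqsubseteq f(u)$. ∎

## 5 Set of achievable costs

We return to the model of Section 2, which has no distinguished stop actions.

**Theorem 5.1** *(Completeness and dominance of $\mathcal U$)*

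(i) Let $u$ be a transient policy; neither (T) nor (C) is required. There exists $\gamma\in\mathcal U$ such that $f(\gamma)\le f(u)$ and $\langle f(\gamma),w\rangle=\langle f(u),w\rangle$ for all $w\in\mathcal W$.

(ii) Under (T), $\{f(u):u\in U\}=\{f(\gamma):\gamma\in\mathcal U\}$.

(iii) Under (T) or (C), for every $u\in U$ there exists $\gamma\in\mathcal U$ such that $\langle f(\gamma),c\rangle\le\langle f(u),c\rangle$ for all admissible $c$.

**Proof:** We first choose the function $w$ for Section 4. For any policy $u$, the measure $f(u)$ is equivalent to the finite measure $\nu=\sum_t2^{-t}\mathbb P^u((X_t,A_t)\in\cdot)$. Choose $w_i\in\mathcal W$ such that $\nu(w_i>0)$ tends to its supremum over $\mathcal W$. For sufficiently small $\varepsilon_i>0$, the function $w^*=\sum_i\varepsilon_i\min(w_i,1)$ belongs to $\mathcal W$. Since $\mathcal W$ is closed under addition, every $w\in\mathcal W$ vanishes $f(u)$-almost everywhere on $\{w^*=0\}$.

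Define $\sqsubseteq$ using $w^*$. If $\rho\sqsubseteq f(u)$, then $\rho=f(u)$ on $\{w^*>0\}$. Consequently,

$$\rho\sqsubseteq f(u)\quad\Longrightarrow\quad\langle\rho,w\rangle=\langle f(u),w\rangle\ \text{ for all }w\in\mathcal W.\tag{12}$$

Part (i) now follows from Theorem 4.1. Under (T), the indicator of each state belongs to $\mathcal W$, so (i) gives $f(\gamma)=f(u)$. This proves (ii), and (iii) under (T).

It remains to prove (iii) under (C). Put $Z=\{x:N(u;x)=\infty\}$. By compactness, each $x\in Z$ has an action $\psi(x)$ all of whose neighborhoods have infinite $f(u;\{x\}\times\cdot)$-measure. Hence:

$$\text{a nonnegative, }f(u)\text{-integrable function that is l.s.c. in }a\text{ vanishes on the graph of }\psi.\tag{13}$$

Apply this to $\mathcal P_{\cdot\cdot y}$ for $y\notin Z$. It shows that $\psi$ never leads from $Z$ to $\mathbf X\setminus Z$. Let $Z_1,Z_2,\dots$ be the recurrent classes of the chain defined by $\psi$ on $Z$, and let $Z_0$ be its set of transient states.

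Construct a new MDP as follows. Merge each $Z_j$, $j\ge1$, into one state, adding up the initial and transition probabilities into it. The actions at this state are $\partial$ and all pairs $(x,a)\in\mathcal K$ with $x\in Z_j$. Give each $x\in Z_0$ an extra action $*$ with the same transition law as $\psi(x)$. We regard $\mathcal K$ as a subset of the new state-action pairs, and extend $w^*$ by zero.

Every policy of the new MDP can be carried out in the original one:

- for $(x,a)$ at $Z_j$, follow $\psi$ until $x$ is reached, and then use $a$;
- for $\partial$ at $Z_j$, follow $\psi$ forever;
- for $*$ at $x$, use $\psi(x)$.

The resulting occupation measure is the restriction to $\mathcal K$ of the one in the new MDP, plus a measure on the graph of $\psi$. In particular, $w^*$ belongs to the class $\mathcal W$ of the new MDP. This construction also maps stationary-deterministic policies to stationary-deterministic policies, in a Borel way.

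Conversely, merging the states along the trajectories of $u$ gives a policy of the new MDP with occupation measure $f(u)$. This policy is regular if we temporarily allow stopping on $Z_0$ as well. Theorem 4.1 then gives a mixture $\gamma_1$ of transient stationary-deterministic policies, with $f(\gamma_1)\sqsubseteq f(u)$.

We next remove the temporary stops. For each $i$, choose finite bounds $M_{i,x}$ such that

$$\gamma_1\{\varphi:\ N(\varphi;x)\le M_{i,x}\text{ for all }x\}\ge1-2^{-i}.$$

Make these sets disjoint and condition on those of positive measure. This expresses $\gamma_1$ as a countable mixture of transient policies.

Modify each of these policies as follows. Instead of stopping in $Z_0$, it uses $*$ for as long as the process remains in $Z_0$, and stops on reaching a merged state. The occupation measure on $\mathcal K$ does not change. The policy remains transient, because the states of $Z_0$ are transient under $\psi$.

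Apply Theorem 4.1 to each modified policy, now without stops on $Z_0$, and mix the results. Carry out this mixture in the original MDP. We obtain $\gamma\in\mathcal U$ with

$$f(\gamma)=\rho+\rho',\qquad\rho\sqsubseteq f(u),\qquad\rho'\text{ concentrated on the graph of }\psi.$$

Let $c$ be admissible. If $\langle f(u),c^+\rangle=\infty$, there is nothing to prove. Otherwise (13) gives $\langle f(\gamma),c^+\rangle=\langle\rho,c^+\rangle\le\langle f(u),c^+\rangle$. By (12), $\langle f(\gamma),c^-\rangle\ge\langle\rho,c^-\rangle=\langle f(u),c^-\rangle$. Subtracting proves (iii). ∎

Randomized stationary policies cannot replace $\mathcal U$ in this theorem. The underlying phenomenon was found by Feinberg and Sonin [12]. The following example satisfies both (T) and (C).

**Example 5.1** *(Stationary policies do not suffice)* Let $\mathbf X=\{1,2,\dots\}$, with initial state $1$. At $x$ the process is killed with probability $\kappa(x)=4^{-x}$. Otherwise action $+$ moves it to $x+1$, and action $-$, available for $x\ge2$, moves it to $x-1$. Every policy $v$ has $N(v;x)\le4^x$, and $\langle f(v),\kappa\rangle$ is its probability of being killed.

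Let $\varphi_k$ use $+$ on $\{x\le k\}$ and $-$ elsewhere. Let $u$ mix the $\varphi_k$ with weights $2^{-k}$, $k\ge1$. Then $\langle f(u),\kappa\rangle=1$. Put

$$s_k=\prod_{x<k}(1-\kappa(x)),\qquad b_k=N(\varphi_k;k)=\frac{s_k}{1-(1-\kappa(k))(1-\kappa(k+1))}.$$

We have

$$f(u;x,+)=2^{-x}(b_x+s_x),\qquad f(u;x,-)=2^{1-x}b_{x-1}(1-\kappa(x-1)).$$

Since $4^{-k}b_k$ has a positive limit, the ratio of these two quantities tends to $2$.

The only stationary policy that could reproduce $f(u)$ is $\sigma(a|x)=f(u;x,a)/N(u;x)$, and it has $\sigma(+|x)\to2/3$. Without killing, this birth-and-death chain is transient and satisfies $X_t/t\to1/3$. So $\sum_t\kappa(X_t)<\infty$ almost surely, and the killed chain survives forever with positive probability. Thus $\langle f(\sigma),\kappa\rangle<1$.

Now take $c=-\kappa$, with the constraints $f(v;x,a)\le f(u;x,a)$ for all $(x,a)$. The value is $-1$, and a policy $v$ is optimal exactly when $f(v)=f(u)$. Hence no stationary policy is optimal. ∎

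**Remark 5.1** *(On the assumptions)* Part (iii) fails if both (T) and (C) are dropped. Take one state, no killing, and actions $n\ge1$ with cost $2^{-n}$. A finite total cost is achievable, but not in $\mathcal U$.

The condition $c^-\in\mathcal W$ cannot be dropped either. Take one state, an action that stays there with $c=-1$ and $d=1$, and a costless action that kills. The cost pair $(-1,1)$ is achievable, and no member of $\mathcal U$ dominates it.

## 6 Constrained control: Lagrangian approach

We write $\lambda\ge0$ for a family of nonnegative numbers $(\lambda_k)_{k\in I}$ with finitely many nonzero entries. With the convention $0\cdot\infty=0$, the Lagrangian is

$$J^\lambda(u)=C(u)+\sum_k\lambda_k\big(D^k(u)-V_k\big).$$

When $I=\{1,\dots,K\}$, let $\Pi_K$ be the set of vectors $\lambda(t)$ of $K$ polynomials, each with nonnegative coefficients and degree at most $K$. Let $U_D^0$ be the set of $\varphi\in U_D$ whose $K+1$ total costs are all finite. For such $\varphi$, the function $t\mapsto J^{\lambda(t)}(\varphi)$ is a polynomial, so it has a limit in $[-\infty,\infty]$.

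**Theorem 6.1** *(The Lagrangian)* Assume (T) or (C), and let all the costs be admissible.

(i) For any index set $I$,

$$C^*=\inf_{\gamma\in\mathcal U}\sup_{\lambda\ge0}J^\lambda(\gamma),\qquad\text{and}\qquad\inf_{u\in U}J^\lambda(u)=\inf_{\varphi\in U_D}J^\lambda(\varphi)\ \text{ for each }\lambda\ge0.$$

If **COP** has an optimal policy, it has one in $\mathcal U$.

(ii) Let $I=\{1,\dots,K\}$ and $C^*<\infty$. For each feasible $u$ with $C(u)<\infty$, some feasible mixture of at most $K+1$ members of $U_D$ has cost at most $C(u)$. Moreover,

$$C^*=\max_{\lambda(\cdot)\in\Pi_K}\ \inf_{\varphi\in U_D^0}\ \lim_{t\to\infty}J^{\lambda(t)}(\varphi).\tag{14}$$

If some policy has $C(u)<\infty$ and $D^k(u)<V_k$ for all $k$, then a constant $\lambda$ attains the maximum.

(iii) Assume (C), and suppose that each of the costs $c$ and $d^k$ has a one-sided Lyapunov function. Then, for any index set $I$,

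$$C^*=\min_{\gamma\in\mathcal U}\sup_{\lambda\ge0}J^\lambda(\gamma)=\sup_{\lambda\ge0}\min_{\varphi\in U_D}J^\lambda(\varphi).\tag{15}$$

If **COP** is feasible, some $\gamma\in\mathcal U$ is optimal.

**Proof:** (i) The quantity $\sup_\lambda J^\lambda(u)$ equals $C(u)$ when $u$ is feasible, and $\infty$ otherwise. The mixture $\gamma$ given by Theorem 5.1 (iii) is at least as good as $u$ for every cost. In particular, $J^\lambda(u)\ge J^\lambda(\gamma)=\int J^\lambda(\varphi)\,\gamma(d\varphi)$. All the assertions follow.

(ii) Put $S=\{(C(\varphi),D(\varphi)-V):\varphi\in U_D^0\}\subset\mathbb R\times\mathbb R^K$. Let $u$ be feasible with finite cost, and let $\gamma$ dominate it. The total costs are bounded below, so they are $\gamma$-integrable and $\gamma(U_D^0)=1$.

The mean of an integrable random vector with values in a convex subset of a Euclidean space belongs to that subset [20]. Apply this to $\operatorname{conv}S$. It shows that the costs of $\gamma$ are those of a finite mixture from $U_D^0$.

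Keep the components of this finite mixture, and minimize the cost over the feasible weights. This is a finite Linear Program in nonnegative variables, with $K$ inequalities and one equality. A basic optimal solution has at most $K+1$ positive weights. This proves the first assertion.

For any feasible finite mixture $(p_i,\varphi_i)$ from $U_D^0$, any $\lambda(\cdot)\in\Pi_K$ and any $t\ge0$,

$$\min_iJ^{\lambda(t)}(\varphi_i)\le\sum_ip_iC(\varphi_i).$$

Letting $t\to\infty$ and using the first assertion shows that no $\lambda(\cdot)$ gives more than $C^*$ in (14).

For the converse, let $Y=\operatorname{conv}S+\{0\}\times\mathbb R_+^K$. Then $C^*=\inf\{y_0:(y_0,0)\in Y\}$. Start with $H_0=\mathbb R^K$. Given a subspace $H_j$, put

$$G_j=\{y\in H_j:\ (y_0,y)\in Y\text{ for some }y_0\}.$$

This convex set contains $0$. If $0$ is not interior to $G_j$ relative to $H_j$, choose a nonzero $\lambda^{j+1}\in H_j$ with $\lambda^{j+1}\cdot y\ge0$ on $G_j$. Then put $H_{j+1}=\{y\in H_j:\lambda^{j+1}\cdot y=0\}$.

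The dimension drops at each step. So for some $m\le K$, the point $0$ is interior to $G_m$ relative to $H_m$. The finite convex function $y\mapsto\inf\{y_0:(y_0,y)\in Y\}$ on $G_m$ then has a subgradient $-\lambda^{m+1}$ at $0$. Define

$$\lambda(t)=t^m\lambda^1+\dots+t\lambda^m+\lambda^{m+1}.$$

We claim that

$$\lim_{t\to\infty}\big(y_0+\lambda(t)\cdot y\big)\ge C^*\qquad\text{for all }(y_0,y)\in Y.\tag{16}$$

For $y\in H_m$, this is the subgradient inequality. Otherwise, let $j\le m$ be the first index with $\lambda^j\cdot y\ne0$. Then $y\in G_{j-1}$, so $\lambda^j\cdot y>0$ and the limit is $+\infty$.

To obtain nonnegative coefficients, fix $(y_0,0)\in Y$. Apply (16) to $(y_0,se_k)$ for arbitrarily large $s$, where $e_k$ is the $k$th unit vector. This shows that $\lim_t\lambda_k(t)\ge0$. So each $\lambda_k$ is zero or has a positive leading coefficient. For large $t_0$, the vector $\lambda(t+t_0)$ therefore belongs to $\Pi_K$, and it still satisfies (16). This proves (14).

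If some policy with finite cost satisfies all the constraints strictly, then $G_0$ contains a neighborhood of $0$. Hence $m=0$ and $\lambda$ is constant.

(iii) Let $\mu$ be a one-sided Lyapunov function for $c$, and put

$$\tilde c(x,a)=c(x,a)+\mu(x)-\sum_y\mathcal P_{xay}\mu(y).$$

By (L1) and (L2), $\tilde c$ is nonnegative and l.s.c. in $a$. Telescoping and (L3) give

$$C(\varphi)=\langle f(\varphi),\tilde c\rangle-\langle\beta,\mu\rangle,\qquad\varphi\in U_D.$$

The first term is a sum, over finite paths, of nonnegative l.s.c. functions of $\varphi$. Thus $C$ is l.s.c. and bounded below on the compact metrizable space $U_D$. It is therefore l.s.c. on the weakly compact space $\mathcal U$. The same holds for every $D^k$. Together with (i), this proves the first equality in (15) and the existence of an optimal mixture.

The last expression in (15) is clearly at most $C^*$. Fix a real number $r<C^*$. By compactness, there are a finite set $I_0\subset I$ and $\varepsilon>0$ such that no $\gamma\in\mathcal U$ satisfies

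$$C(\gamma)\le r+\varepsilon,\qquad D^k(\gamma)\le V_k+\varepsilon\quad(k\in I_0).$$

Let $Y'$ be the set of real vectors that are coordinatewise at least $\big(C(\gamma)-r,(D^k(\gamma)-V_k)_{k\in I_0}\big)$ for some $\gamma\in\mathcal U$. This set is convex and bounded below. It is disjoint from $\{y:y\le(\varepsilon,\dots,\varepsilon)\}$.

By separation, some probability vector $\alpha$ satisfies $\alpha\cdot y\ge\varepsilon$ on $Y'$. (If $Y'$ is empty, any $\alpha$ does.) Increase all coordinates of $\alpha$ slightly, so that they are positive and $\alpha\cdot y\ge0$ on $Y'$. Put $\lambda_k=\alpha_k/\alpha_0$ on $I_0$, and $\lambda_k=0$ elsewhere. Then $J^\lambda(\gamma)\ge r$ for all $\gamma\in\mathcal U$, including those for which one of these costs is infinite. Letting $r\uparrow C^*$ proves (15). ∎

By the remarks after Definition 2.3, part (iii) applies in both cases of [1, Theorem 5.1]. The next example shows that (15) does not hold in the generality of part (ii).

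**Example 6.1** *(Degree $K$ is necessary)* Let $K\ge1$ and $\mathbf X=\{1,2,\dots\}$, with initial state $1$. At state $x$, action $0$ is costless and leads to $x+1$. Each action $j\in\{1,\dots,K\}$ kills the process and has costs

$$c(x,j)=-1,\qquad d(x,j)=e_j/x-e_{j+1},$$

where $e_{K+1}=0$. Let $V=0$. Both (T) and (C) hold. The function $\mu\equiv1$ satisfies (L1) and (L2) for all the costs, but not (L3).

The first constraint excludes action $1$. The second then excludes action $2$, and so on. Thus $C^*=0$. For constant $\lambda$, using action $K$ at a distant state gives $\inf_{U_D}J^\lambda\le-1$. So ordinary multipliers leave a gap.

If a vector of polynomials $\lambda(\cdot)$ with nonnegative coefficients achieves the value $0$ in (14), then

$$\lim_{t\to\infty}\big(\lambda_j(t)/x-\lambda_{j+1}(t)\big)\ge1\qquad\text{for all }x\text{ and }j,$$

where $\lambda_{K+1}=0$. This forces $\deg\lambda_K\ge1$, and $\deg\lambda_j>\deg\lambda_{j+1}$ for $j<K$. Hence $\deg\lambda_1\ge K$. ∎

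## 7 The Linear Programs

Altman [1, Section 8] considered the following Linear Program over mixtures:

$$\mathbf{LP}:\qquad\inf_{\gamma\in\mathcal U}\int C(\varphi)\,\gamma(d\varphi)\quad\text{subject to}\quad\int D^k(\varphi)\,\gamma(d\varphi)\le V_k,\ k\in I.$$

Theorem 5.1 (iii) immediately gives the following.

**Corollary 7.1** *(Equivalence of **COP** and **LP**)* Assume (T) or (C), with admissible costs and any index set $I$. Then **COP** and **LP** have the same value. One is feasible, or has an optimal solution, if and only if the other does. Every optimal solution of **LP** is optimal for **COP**.

There is no such equivalence for the program whose variables are the nonnegative solutions $\rho$, finite at each state, of the balance equations

$$\rho(\{y\}\times\mathsf A(y))=\beta(y)+\langle\rho,\mathcal P_{\cdot\cdot y}\rangle.$$

Consider Example 5.1 with $c=-\kappa$ and no constraints, so that $C^*=-1$. Iterating the balance equations for $u$ gives $f(\sigma)\le f(u)$. Hence $f(u)+t(f(u)-f(\sigma))$ is a nonnegative solution for every $t\ge0$, and its cost tends to $-\infty$. That program is therefore unbounded, whereas **LP** has the correct value and attains it.
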